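\documentclass{article}
\usepackage{fullpage,mathtools,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sdp}{\mathrm{sdp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}

\title{Scalable Global Optimization for $K$-means Clustering\\ without a Landscape Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite programming (SDP) relaxation of $K$-means is often exact, but its size is quadratic in the number $n$ of data points. Xu, Hou, Chen and Zhang compute an $\epsilon$-second-order critical point of a rank-$r$ factorization in $n\cdot\epsilon^{-3/2}\cdot\poly(r,d)$ time, and obtain global optimality by assuming a benign landscape. We give a linear-time guarantee that needs no such assumption and has no $\epsilon$. If the relaxation is tight, with a dual certificate of rank $R$ and relative gap $\gamma$, then we find the exact optimal clustering in $O(nKd)$ time plus a term that is polynomial in $K,d,R,1/\gamma$. The clusters may have any sizes, and no statistical model is used. In fixed dimension the rank condition is unnecessary. For arbitrary data, we approximate the global optimum of the SDP in linear time up to a small violation of nonnegativity. Under the Orthogonal Vectors hypothesis, this violation cannot be avoided.
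\end{abstract}

\section{Introduction}

Given points $X_1,\dots,X_n\in\bR^d$ and an integer $2\le K<n$, the $K$-means problem asks for the partition with the least within-cluster sum of squares. Equivalently, it is
\begin{equation}\label{eq:km}
\max_{G_1\sqcup\dots\sqcup G_K=[n]}\ \sum_{k=1}^K\frac1{|G_k|}\sum_{i,j\in G_k}\ip{X_i}{X_j}.
\end{equation}
The problem is NP-hard even in the plane \cite{MNV}. Many instances are nevertheless solved exactly by the relaxation of Peng and Wei \cite{PW},
\begin{equation}\label{eq:sdp}
\sdp\coloneqq\max_{Z}\bigl\{\ip{XX^\top}{Z}: Z\one=\one,\ \tr Z=K,\ Z\succeq0,\ Z\ge0\bigr\},
\end{equation}
where $X=[X_1,\dots,X_n]^\top$. For Gaussian mixtures this happens all the way down to the information-theoretic threshold for exact recovery \cite{CY}.

The obstacle is that \eqref{eq:sdp} has on the order of $n^2$ variables and constraints. Xu, Hou, Chen and Zhang \cite{XHCZ} therefore study the factorized problem
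\begin{equation}\label{eq:bm}
\max_{U\in\mathcal M_r,\ U>0}\ \ip{XX^\top}{UU^\top}+\mu\sum_{i,j}\log U_{ij},\qquad
\mathcal M_r=\{U\in\bR^{n\times r}:UU^\top\one=\one,\ \|U\|_F^2=K\}.
\end{equation}
They parameterize $\mathcal M_r$ by a product manifold. Their main result is that a Riemannian Newton method then reaches an $\epsilon$-second-order critical point in $n\cdot\epsilon^{-3/2}\cdot\poly(r,d)$ time. The link back to \eqref{eq:km} is their Assumption~1, which posits that such points lie near a global optimum in the average-case regime where \eqref{eq:sdp} is tight. They support this assumption by experiments. In this paper we derive a linear-time guarantee from the optimality conditions of \eqref{eq:sdp} instead.

\subsection{Contributions: Exact global optimality in linear time}

Our main result, Theorem~\ref{thm:main}, is a randomized algorithm that returns \emph{the exact solution of \eqref{eq:km} and \eqref{eq:sdp}} in time
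\[
O(nKd)+\poly(K,d,R,1/\gamma,L).
\]
Here $\gamma>0$ and $R$ are the relative gap and the rank of any dual certificate of tightness, and $L$ is the logarithm of the dynamic range of the data. The algorithm does not need to know the certificate. The leading term is the cost of a constant number of Lloyd iterations, whereas the leading term in \cite{XHCZ} is $nr^3(d+r)\epsilon^{-3/2}$ with $r>K$. In the Gaussian regime addressed by their Assumption~1, our bound is $O(nKd)+\poly(K,d,L)$ with no further hypothesis (Corollary~\ref{cor:gmm}).

We also show that every certificate with a positive gap can be compressed to one of controlled rank. In any fixed dimension, \emph{every} instance with gap $\gamma$ is therefore solved in $O(nK)+\poly(K,1/\gamma,L)$ time.

Finally, we treat data for which \eqref{eq:sdp} need not be tight. In $n\cdot\poly(K,d,1/\epsilon)$ time, we find $U\in\mathcal M_r$ that attains the global value of \eqref{eq:sdp} and satisfies $UU^\top\ge0$, both up to $\epsilon$ (Theorem~\ref{thm:all}). With exact nonnegativity, the same task requires essentially quadratic time under the Orthogonal Vectors hypothesis, already for $K=2$ (Theorem~\ref{thm:ov}).

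These results have limits. We bypass Assumption~1 of \cite{XHCZ} with different algorithms, and neither prove nor refute it. Our polynomials have large degrees, and we make no claim about practical speed. For certificates of unrestricted rank, the additive term is exponential in $d$, and we do not know whether this is necessary.

\subsection{Related work}

Nonnegative factorizations for $K$-means were studied before \cite{XHCZ} by Carson et al.\ \cite{CMVW} and by Zhuang et al.\ \cite{ZCYZ}. The latter prove linear convergence near the solution under a Gaussian model. Later work includes a memory-efficient GPU method \cite{GEM} and a Riemannian difference-of-convex formulation \cite{RDC}. To our knowledge, none of these methods has been proved to reach the global optimum on the basis of a dual certificate alone.

Closest to our approach are methods that solve \eqref{eq:sdp} on a random subsample, following Mixon and Xie \cite{MX}. Zhuang, Chen and Yang \cite{ZCY} obtain linear time for Gaussian mixtures, at a separation that depends on the sampling rate. They also propose reweighting over several rounds, and leave its analysis open. Clum et al.\ \cite{CMVX} treat deterministic data that satisfy the proximity condition of \cite{LLLSW}, which is sufficient for tightness. They require cluster radii of at most half the separation, and their sample size grows as the smallest cluster shrinks. Other fast exact algorithms assume a proximity condition with a large constant \cite{KK,AS}, or strong perturbation resilience in fixed dimension \cite{ACMTW}. Iguchi et al.\ \cite{IMPV} verify a certificate in quasilinear time, but only for a partition that is already known. For arbitrary data, there are conditional gradient methods that sample the constraints of \eqref{eq:sdp} \cite{VAHC}. We know of no total running time linear in $n$ for them.

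Several of our tools are borrowed. The initial sampling weights are the sensitivities used for coresets \cite{LS,FL}. Contracting points that must share a cluster is a device from \cite{PSW}. Excluding centers by the triangle inequality follows Elkan \cite{Elkan}, and the pattern of sampling, pruning and recursing goes back to Floyd and Rivest \cite{FR}. Theorem~\ref{thm:all} combines Blackwell's approachability argument \cite{Blackwell} with column sampling \cite{FKV}. The new steps are the transfer of an unknown certificate to a capped sketch, with an error that shrinks from round to round, and the compression of certificates.

\section{Background}

\subsection{Dual certificates for the SDP relaxation}

Fix a partition $G_1,\dots,G_K$ with sizes $n_k$, centroids $c_k$ and indicator vectors $\one_k$. Let $k(i)$ be the label of point $i$, and put
\[
Z^\star=\sum_k\frac{\one_k\one_k^\top}{n_k},\qquad \Pi=I-Z^\star,\qquad E=\Pi X,\qquad \opt=\|E\|_F^2,\qquad \nu_{kl}=\frac1{n_k}+\frac1{n_l}.
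\]
The rows of $E$ are $E_i=X_i-c_{k(i)}$. Superscripts, as in $E^{(k)}$ and $B^{(k,l)}$, select the blocks of the partition. For a matrix, $\|\cdot\|$ is the spectral norm and $M_-$ is the entrywise negative part. We assume $\opt>0$, since otherwise the problem is trivial, and we set $L=\log(2\|X\|_F^2/\opt)$.

\begin{defn}
A \emph{certificate with gap} $\gamma\in[0,1]$ consists of $\lambda>0$, $y\in\bR^n$ and $B=B^\top\ge0$ such that
\[
Q\coloneqq\lambda I+\tfrac12(y\one^\top+\one y^\top)-B-XX^\top
\quad\text{satisfies}\quad QZ^\star=0,\quad Q\succeq\gamma\lambda\Pi,
\]
and $\ip{B}{Z^\star}=0$. The \emph{rank} of the certificate is $\rank B$.
\end{defn}

With $\gamma=0$ these are the optimality conditions of \eqref{eq:sdp}. Since Slater's condition holds, a certificate exists exactly when $Z^\star$ is optimal. A positive gap is strict complementarity for the semidefinite constraint, and it makes $Z^\star$ the unique optimum. The next lemma collects standard consequences, cf.\ \cite{IMPV,LLLSW,CY}.

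\begin{lem}\label{lem:cert}
A pair $\lambda>0$, $B=B^\top\ge0$ extends to a certificate with gap $\gamma$ if and only if all $B^{(k,k)}$ vanish and
\begin{gather}
(B\one_l)_i=\frac{n_l}2\bigl(\|X_i-c_l\|^2-\|X_i-c_k\|^2-\lambda\nu_{kl}\bigr)\qquad(i\in G_k,\ l\ne k),\label{eq:rows}\\
H\coloneqq EE^\top+\Pi B\Pi\preceq(1-\gamma)\lambda I.\label{eq:H}
\end{gather}
In that case $\lambda I-Q=\lambda Z^\star+H$, $\|E^{(k)}\|^2\le\lambda$, $\opt\le Kd\lambda$, and
\begin{equation}\label{eq:margin}
\|X_i-c_l\|^2-\|X_i-c_k\|^2\ge\lambda\nu_{kl}\qquad(i\in G_k,\ l\ne k).
\end{equation}
\end{lem}

A gap is present whenever tightness survives a slight dilation of the clusters about their centroids.

\begin{lem}\label{lem:dilate}
Let $0<\tau\le1$. If the partition has a certificate of rank $R$ for the data $X+\tau E$, then it has a certificate for $X$ with rank at most $R$ and gap $\tau/2$.
\end{lem}

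The familiar certificates have low rank. Those of \cite{IMPV,CY} have blocks of rank one, so $R\le K^2$. The proximity condition of \cite{LLLSW} gives $R\le2K^2$; see Appendix~\ref{app:cert}.

\subsection{Exact recovery in Gaussian mixtures}\label{sec:gmm}

Let $X_i\sim\mathcal N(\mu_{k(i)},\sigma^2I_d)$ independently, with $K$ clusters of equal size. Suppose that
\begin{equation}\label{eq:thr}
\min_{k\ne l}\|\mu_k-\mu_l\|^2\ge(1+\alpha)\,4\sigma^2\Bigl(1+\sqrt{1+\tfrac{Kd}{n\log n}}\Bigr)\log n,\qquad K\le\frac{c_\alpha\log n}{\log\log n},
\end{equation}
where $\alpha>0$ is fixed and $c_\alpha>0$ is sufficiently small. Chen and Yang \cite[Corollary~2.2 and Eq.~(22)]{CY} prove that, with probability $1-o(1)$ as $n\to\infty$, the planted partition has a certificate whose off-diagonal blocks have rank one. They also prove that the separation threshold in \eqref{eq:thr} is minimax sharp.

\subsection{Algorithmic primitives}

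We count real arithmetic operations and charge cubic time for an eigendecomposition. We use three known subroutines.
\begin{enumerate}
\item The $K$-means++ seeding \cite{AV} takes $O(nKd)$ time. It returns $K$ centers whose cost $\Phi$ has expectation at most $8(\log K+2)$ times the optimal cost.
\item Suppose that a convex set with a separation oracle lies in a known ball of radius $\rho_1$ and contains some ball of radius $\rho_0$, both within a known affine space of dimension $D$. In $\poly(D)\log(2\rho_1/(\rho_0\epsilon))$ steps, the ellipsoid method \cite{BN} finds a point \emph{of the set} that maximizes a linear function to within $\epsilon$ times its range.
\item If $V\in\bR^{N\times K}$ has orthonormal columns, then a $K$-subset $\mathcal A$ of its rows can be drawn with probability $\det(V_{\mathcal A})^2$ in $\poly(N)$ time \cite{HKPV}.
\end{enumerate}

\section{Formulation and solution of $K$-means as a sequence of small SDPs}

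\begin{thm}\label{thm:main}
Suppose that the partition $G_1,\dots,G_K$ has a certificate with gap $\gamma>0$ and rank at most $R$. Given $X,K,\gamma,R$, the algorithm of Appendix~\ref{app:code} returns this partition with probability at least $0.9$, in time
\[
O(nKd)+\poly(K,d,R,1/\gamma,L).
\]
With no bound on the rank, the same holds in time $O(nKd)+(Kd/\gamma)^{O(d)}\poly(L)$.
\end{thm}

The output is the unique solution of \eqref{eq:km} and \eqref{eq:sdp}. Its normalized indicator vectors, padded with zero columns, globally solve \eqref{eq:bm} with $\mu=0$ and $U\ge0$, for every $r\ge K$. Keeping the best of $t$ runs lowers the failure probability to $10^{-t}$.

\begin{cor}\label{cor:gmm}
Assume \eqref{eq:thr}. With probability $1-o(1)$ over the data, the algorithm returns the planted partition with probability at least $0.9$, in time $O(nKd)+\poly(K,d,L)$.
\end{cor}

We now describe the algorithm. One small sample locates the centroids only approximately, which does not suffice for points near a cluster boundary. We therefore work in rounds. Points whose membership is settled are summed exactly, and only the remaining points are sampled.

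\begin{defn}
A \emph{$\delta$-state} divides $[n]$ into cells, each contained in one cluster, and a set $T$ of open points. If $T\ne\emptyset$, it also specifies a probability vector $p$ on $T$ with
\begin{equation}\label{eq:state}
p_i\ge\frac1{\delta\, n_{k(i)}}\qquad(i\in T).
\end{equation}
\end{defn}

In particular $|T|\le\delta n$. To start, we run $K$-means++ and set $\Lambda=800Kd(\log K+2)$. By Markov's inequality and Lemma~\ref{lem:cert}, with probability at least $0.99$ its cost satisfies
\begin{equation}\label{eq:Phi}
\opt\le\Phi\le\Lambda\lambda.
\end{equation}
Lemmas~\ref{lem:seed}--\ref{lem:screen} assume \eqref{eq:Phi} and the hypothesis of Theorem~\ref{thm:main}.

\begin{lem}[Initial state]\label{lem:seed}
Let $b(i)$ be the seed nearest to $X_i$, and let $A(i)$ be the set of points assigned to that seed. Put $s_i=\|X_i-b(i)\|^2/\Phi+1/|A(i)|$. Then $T=[n]$ with $p\propto s$ is a $\delta_0$-state, where $\delta_0=12\Lambda(K+1)$.
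\end{lem}

Given a $\delta$-state and a sample size $m$, we form a matrix $S$ with $n$ columns. It has one row $\one_C^\top/\sqrt{|C|}$ for each cell $C$. If $T\ne\emptyset$, it has $m$ further rows $e_i^\top/\sqrt{mp_i}$, with the indices $i$ drawn independently from $p$. With $z=S\one$, we consider
\begin{equation}\label{eq:sketch}
\max_Y\Bigl\{\ip{SXX^\top S^\top}{Y}:\ Yz=z,\ \tr Y=K,\ Y\succeq0,\ Y\ge0,\ Y_{aa}\le\frac{3\delta}m\text{ for sampled rows }a\Bigr\}.
\end{equation}
We cannot sample according to the leverage scores of the unknown certificate. The cap on the diagonal compensates for this by limiting the influence of any one sampled row.

Let $Y$ be feasible for \eqref{eq:sketch} and optimal to within $\delta\Phi/m$. To round it, let $V$ hold its top $K$ eigenvectors, and draw a set $\mathcal A$ of $K$ rows with probability $\det(V_{\mathcal A})^2$. Each $a\in\mathcal A$ supplies an estimate of a centroid and of a cluster size:
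\begin{equation}\label{eq:round}
\hat c=(YSX)_a/z_a,\qquad \hat n=z_a^2/(VV^\top)_{aa}.
\end{equation}
The key fact is that the squared error of $\hat c$ is proportional to $\delta$. Put $J=\lceil\log_2(2n)\rceil$.

\begin{lem}[Sketched solution]\label{lem:sketch}
There is $q=\poly(K,d,R,1/\gamma,\log n)$ such that the following holds for every $m\ge q$ and every $\delta$-state with $\delta\le\delta_0$. With probability at least $1-1/(20J)$, problem \eqref{eq:sketch} is feasible and the estimates \eqref{eq:round} can be labeled so that
\[
n_k/2\le\hat n_k\le2n_k,\qquad n_k\|\hat c_k-c_k\|^2\le q\,\delta\Phi/\sqrt m\qquad(k\in[K]).
\]
\end{lem}

Conversely, accurate estimates produce a better state.

\begin{lem}[Screening]\label{lem:screen}
Let $0<\delta'\le1$ and $\eta=\delta'/(2048\Lambda^2)$. Suppose that $n_k/2\le\hat n_k\le2n_k$ and $n_k\|\hat c_k-c_k\|^2\le\eta\Phi$ for all $k$. Put $\rho_k=\sqrt{2\eta\Phi/\hat n_k}$ and
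\[
\mathcal L_i=\Bigl\{l:\|X_i-\hat c_l\|-\rho_l\le\min_{k}\bigl(\|X_i-\hat c_k\|+\rho_k\bigr)\Bigr\},\qquad \omega_i=\max_{l\in\mathcal L_i}\frac2{\hat n_l}.
\]
Then $k(i)\in\mathcal L_i$ and $\omega_i\ge1/n_{k(i)}$ for all $i\in[n]$. Moreover, $\sum_{i:|\mathcal L_i|\ge2}\omega_i\le\delta'$.
\end{lem}

The open points with $|\mathcal L_i|=1$ form at most $K$ new cells. The others stay open with $p\propto\omega$, and the result is a $\delta'$-state. One fixed polynomial value of $m$ thus lets us halve $\delta$ in every round. The bound on $|T|$ halves too, so all rounds together cost $O(1)$ passes over the data.

The second bound in Theorem~\ref{thm:main} comes from the following structural result.

\begin{lem}[Compression]\label{lem:compress}
A partition that has a certificate with gap $\gamma>0$ also has one with gap $\gamma/4$ and rank at most $(Kd\log n/\gamma)^{O(d)}$.
\end{lem}

\section{Guarantees for arbitrary data}

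Without tightness, we can still compete in linear time with the global value of \eqref{eq:sdp}, while staying on the manifold $\mathcal M_r$. This value bounds $\ip{XX^\top}{UU^\top}$ for every feasible point of \eqref{eq:bm}, of any rank.

\begin{thm}\label{thm:all}
For every $X$ and $\epsilon\in(0,1)$, a randomized algorithm running in $n\cdot\poly(K,d,1/\epsilon)$ time returns, with probability at least $0.9$, a matrix $U\in\mathcal M_r$ with $r=\poly(K,d,1/\epsilon)$ such that
\[
\ip{XX^\top}{UU^\top}\ge\sdp-\epsilon\|X\|_F^2,\qquad\|(UU^\top)_-\|_F\le\epsilon.
\]
\end{thm}

The Orthogonal Vectors problem asks whether two lists of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one from each list. The associated hypothesis states that for every $c>0$ there is a $C$ such that no bounded-error algorithm solves this problem in $O(N^{2-c})$ time for $D=\lceil C\log N\rceil$. It follows from the randomized strong exponential time hypothesis \cite{Wil}.

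\begin{thm}\label{thm:ov}
Assume the Orthogonal Vectors hypothesis, and let $K=2$ and $c>0$. No bounded-error algorithm running in $n^{2-c}\poly(d,1/\epsilon)$ time returns, for all $X$ and $\epsilon$, a matrix $U$ such that $UU^\top$ is feasible for \eqref{eq:sdp} and $\ip{XX^\top}{UU^\top}\ge\sdp-\epsilon\|X\|_F^2$.
\end{thm}

In particular, under this hypothesis, no linear-time method that keeps $U\ge0$ can have the objective guarantee of Theorem~\ref{thm:all} on all inputs.

\appendix

\section{Proofs for Certificates}\label{app:cert}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Since $B\ge0$, the condition $\ip{B}{Z^\star}=0$ says that the diagonal blocks of $B$ vanish. Let $\bar y_k$ be the mean of $y$ on $G_k$. For $i\in G_k$, the equations $(Q\one_k)_i=0$ then read $\frac12(y_i+\bar y_k)=\ip{X_i}{c_k}-\lambda/n_k$. Their unique solution is
\[
y_i=2\ip{X_i}{c_k}-\|c_k\|^2-\lambda/n_k.
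\]
With this $y$, the equations $(Q\one_l)_i=0$ for $l\ne k$ are \eqref{eq:rows}. Once $QZ^\star=0$, we have $Q=\Pi Q\Pi=\lambda\Pi-H$. As $H=\Pi H\Pi$, the condition $Q\succeq\gamma\lambda\Pi$ is \eqref{eq:H}. Next, $H^{(k,k)}=E^{(k)}E^{(k)\top}$, so $\|E^{(k)}\|^2\le\lambda$ and $\opt\le Kd\lambda$. Finally, \eqref{eq:margin} follows from \eqref{eq:rows} and $B\ge0$.
\end{proof}

As an example, take $\lambda=\sum_k\|E^{(k)}\|^2/(1-\gamma)$. Suppose that, for each $k\ne l$, every $i\in G_k\cup G_l$ lies on its own side of the bisector of $c_k$ and $c_l$, at distance $t_i\ge\frac12\sqrt{\lambda\nu_{kl}}$. This is the proximity condition of \cite{LLLSW} with slack $\gamma$. The entries $B_{ij}=2t_it_j-\lambda\nu_{kl}/2$, for $i\in G_k$ and $j\in G_l$, are nonnegative and satisfy \eqref{eq:rows}. They give $H^{(k,l)}=E^{(k)}O_{kl}E^{(l)\top}$ with $O_{kl}$ orthogonal, so $\|H\|\le\sum_k\|E^{(k)}\|^2$. This certificate has gap $\gamma$ and rank at most $2K^2$.

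\begin{proof}[Proof of Lemma~\ref{lem:dilate}]
Let $P=(I+\tau Z^\star)/(1+\tau)$. Then $P\ge0$, $PZ^\star=Z^\star$, $P\one=\one$ and $P(X+\tau E)=X$. Let $(\lambda,y,B)$ be the given certificate, with slack matrix $Q$. For the data $X$, the triple $(\lambda,Py,PBP)$ has slack matrix
\[
\lambda(I-P^2)+PQP\succeq\lambda\bigl(1-(1+\tau)^{-2}\bigr)\Pi\succeq\tfrac\tau2\lambda\Pi.
\]
This matrix annihilates $Z^\star$, and $\ip{PBP}{Z^\star}=\ip{B}{Z^\star}=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
\emph{Step 1: making the row sums positive.} Put $\lambda'=(1-\gamma/2)\lambda$, and add $\gamma\lambda\nu_{kl}/4$ to every entry of $B^{(k,l)}$ for $k\ne l$. Then \eqref{eq:rows} holds with $\lambda'$, and $H$ is unchanged. For $k\ne l$, write $\Delta=\|c_k-c_l\|$ and
\[
h_{kl}\coloneqq B^{(k,l)}\one/n_l=\bar h\one+E^{(k)}(c_k-c_l),\qquad\bar h=\tfrac12(\Delta^2-\lambda'\nu_{kl}).
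\]
Averaging \eqref{eq:margin} over $G_k$ gives $\Delta^2\ge\lambda\nu_{kl}$, so $\bar h\ge\gamma\Delta^2/4$. The entries of $h_{kl}$ are at least $\gamma\lambda\nu_{kl}/4\ge\gamma\lambda/n$, and they lie within $\sqrt\lambda\Delta$ of $\bar h$. If $\Delta\ge8\sqrt\lambda/\gamma$, they lie in $[\bar h/2,3\bar h/2]$. Otherwise they are at most $40\lambda/\gamma^2$. In both cases, the ratio of any two entries is at most $40n/\gamma^3$.

\emph{Step 2: cutting the clusters into pieces.} Put $\xi=\gamma^2/(92K)$ and $\xi'=\xi/(2\sqrt d)$. We cut $G_k$ by two families of hyperplanes.

First, $(h_{kl})_i$ is an affine function of $X_i$. Hence $O(K\xi^{-1}\log(n/\gamma))$ hyperplanes ensure that every $h_{kl}$ varies by a factor of at most $1+\xi$ on each piece.

Second, we cut each coordinate of $E_i$ at the values $\pm\sqrt{\lambda/n}\,((1+\xi')^j-1)$, $j\ge0$. Since $|E_{is}|\le\sqrt\lambda$, this takes $O(d\log n/\xi')$ hyperplanes. Each $E_{is}$ is then within $\xi'(|E_{is}|+\sqrt{\lambda/n})$ of its mean over the piece. If $P_k$ is the orthogonal projector that averages over pieces, it follows that
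\[
\|E^{(k)}-P_kE^{(k)}\|\le\xi'\bigl(\|E^{(k)}\|_F+\sqrt{d\lambda}\bigr)\le\xi\sqrt\lambda .
\]
In total we use $t=\poly(K,d,1/\gamma)\log n$ hyperplanes, which create at most $(t+1)^d$ pieces.

\emph{Step 3: averaging the multiplier.} Let $P_{kl}$ replace a vector on $G_k$ by its $h_{kl}$-weighted mean on each piece. Then $P_{kl}\one=\one$ and $P_{kl}^\top h_{kl}=h_{kl}$. On a piece of size $s$, the normalized weights are within $\xi/s$ of $1/s$, so $\|P_{kl}-P_k\|\le\xi$. Define $\tilde B$ by
\[
\tilde B^{(k,l)}=P_{kl}^\top B^{(k,l)}P_{lk}\quad(k\ne l),\qquad \tilde B^{(k,k)}=0.
\]
This matrix is symmetric and nonnegative. It satisfies \eqref{eq:rows} with $\lambda'$, and its rank is at most $K^2(t+1)^d$.

It remains to bound $\tilde H=EE^\top+\Pi\tilde B\Pi$. The matrix $D_{kl}=B^{(k,l)}-h_{kl}h_{lk}^\top/\bar h$ has zero row and column sums, and so does $P_{kl}^\top D_{kl}P_{lk}$. Let $W_{kl}=I-(c_k-c_l)(c_k-c_l)^\top/\bar h$, which has norm at most $4/\gamma$. Then
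\[
H^{(k,l)}=E^{(k)}W_{kl}E^{(l)\top}+D_{kl},\qquad
\tilde H^{(k,l)}=E^{(k)}W_{kl}E^{(l)\top}+P_{kl}^\top D_{kl}P_{lk}.
\]
The matrix $\lambda I-H$ is positive semidefinite, and its diagonal blocks have norm at most $\lambda$. Hence $\|H^{(k,l)}\|\le\lambda$ and $\|D_{kl}\|\le5\lambda/\gamma$. Therefore
\[
\|\tilde H^{(k,l)}-P_kH^{(k,l)}P_l\|\le2\xi\cdot\frac{4\lambda}\gamma+3\xi\cdot\frac{5\lambda}\gamma=\frac{\gamma\lambda}{4K}.
\]
For $k=l$ the left side is at most $2\xi\lambda$, which is smaller still. With $P=\operatorname{diag}(P_1,\dots,P_K)$, we conclude that
\[
\tilde H\preceq PHP+\tfrac{\gamma\lambda}4I\preceq(1-\tfrac{3\gamma}4)\lambda I\preceq(1-\tfrac\gamma4)\lambda'I.
\]
Lemma~\ref{lem:cert} completes the proof.
\end{proof}

\section{Proofs for the Exact Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
Let $i\in G_k$, $A=A(i)$ and $b=b(i)$. If $|A|\le2n_k$, then $1/n_k\le2s_i$. Otherwise at least half of the points $j\in A$ lie outside $G_k$. For each of them, \eqref{eq:margin} gives
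\[
\lambda/n_k\le\|X_i-c_{k(j)}\|^2\le3\bigl(\|X_i-b\|^2+\|X_j-b\|^2+\|E_j\|^2\bigr).
\]
Averaging over these $j$ yields $\lambda/n_k\le3\|X_i-b\|^2+6(\Phi+\opt)/|A|\le12\Phi s_i$. In both cases $1/n_k\le12\Lambda s_i$. Since $\sum_is_i\le K+1$, condition \eqref{eq:state} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Write $a\lesssim b$ if $a\le b\cdot\poly(K,d,R,1/\gamma,\log n)$ for a fixed polynomial, independent of $m$ and of the state. Thus $J\lesssim1$ and $\delta\le\delta_0\lesssim1$. By ``$m$ large'' we mean that $m$ exceeds such a polynomial.

Write the positive semidefinite part of $H$ as $\lambda FF^\top$. Then
\[
H\preceq\lambda FF^\top,\qquad\|F\|^2\le1-\gamma,\qquad\|F\|_F^2\le\rank H\le d+R,\qquad Z^\star F=0.
\]
Split $F=F'+F''$, where $F''$ keeps exactly the rows $i\in T$ with $\|F_i\|^2>\sqrt m\,p_i$.

Each row of $S$ is supported in one cluster, whose index we call the label of the row. Thus $S\one_k$ is the restriction of $z$ to the rows with label $k$. Put $\tilde n_k=\|S\one_k\|^2$.

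\emph{Step 1: moment bounds.} The matrix $\bE[S^\top S]$ is the orthogonal projector that averages over each cell and acts as the identity on $T$. It fixes every $\one_k$. Hence $\bE\tilde n_k=n_k$, and $\bE[M^\top S^\top S\one_k]=0$ for $M\in\{E,F\}$. Let $\Gamma=(SF')^\top SF'$, so that $\bE\Gamma\preceq F^\top F$. Bounding each variance by a second moment and using \eqref{eq:state}, we obtain
\begin{align*}
\bE\sum_k\Bigl(\frac{\tilde n_k}{n_k}-1\Bigr)^2&\le\sum_{i\in T}\frac1{mp_in_{k(i)}^2}\le\frac{K\delta}m,\\
\bE\sum_k\frac{\|M^\top S^\top S\one_k\|^2}{n_k}&\le\sum_{i\in T}\frac{\|M_i\|^2}{mp_in_{k(i)}}\le\frac{\delta\|M\|_F^2}m\qquad(M\in\{E,F\}),\\
\bE\|\Gamma-\bE\Gamma\|_F^2&\le\sum_{i\in T}\frac{\|F'_i\|^4}{mp_i}\le\frac{d+R}{\sqrt m}.
\end{align*}
Also $\bE\|SE\|_F^2\le\opt$. Finally, $g\coloneqq m^{-1/2}\sum_a\|(SF'')_a\|$ satisfies
\[
\bE g=\sum_{i\in T}\sqrt{p_i}\,\|F''_i\|\le m^{-1/4}(d+R).
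\]
By Markov's inequality, with probability at least $1-1/(100J)$, each of these six random quantities is at most $600J$ times its bound. We work on this event. For $m$ large, it gives
\begin{equation}\label{eq:good}
|\tilde n_k/n_k-1|\le\gamma/4,\qquad\|SF'\|^2\le1-3\gamma/4,\qquad g\lesssim m^{-1/4},\qquad\|SE\|_F^2\lesssim\Phi.
\end{equation}
The vectors $u_k=S\one_k/\sqrt{\tilde n_k}$ are orthonormal. The projector $Y^\star=\sum_ku_ku_k^\top$ satisfies
\begin{equation}\label{eq:means}
\|Y^\star SF\|_F^2\lesssim\delta/m,\qquad\|Y^\star SE\|_F^2\lesssim\delta\Phi/m.
\end{equation}
For a sampled row $a$ with label $k$, we have $Y^\star_{aa}=z_a^2/\tilde n_k\le\delta n_k/(m\tilde n_k)\le2\delta/m$. So $Y^\star$ is feasible for \eqref{eq:sketch}.

\emph{Step 2: transferring the certificate.} The matrix $Y$ is nonnegative and fixes the positive vector $z$. By the Perron--Frobenius theorem, $Y\preceq I$. Define
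\[
\theta\coloneqq\ip{I-Y^\star}{Y}=\sum_k(1-u_k^\top Yu_k),
\]
where every summand is nonnegative. By Lemma~\ref{lem:cert},
\[
\lambda Z^\star+H=XX^\top+B-\tfrac12(y\one^\top+\one y^\top).
\]
Multiply by $S$ on the left and $S^\top$ on the right, and take the inner product with $Y-Y^\star$. The first term on the right contributes at least $-\delta\Phi/m$, by the choice of $Y$. The second contributes at least zero, because $S,B,Y\ge0$ and $\ip{SBS^\top}{Y^\star}=0$. The third contributes zero, because $Yz=Y^\star z$.

On the left, $SZ^\star S^\top=\sum_k(\tilde n_k/n_k)u_ku_k^\top$. Moreover $\ip{SHS^\top}{Y^\star}\ge0$, since $S^\top u_k$ is supported in $G_k$ and $H^{(k,k)}\succeq0$. Dividing by $\lambda$ and using \eqref{eq:Phi} and \eqref{eq:good}, we get
\begin{equation}\label{eq:basic}
(1-\gamma/4)\,\theta\le\|Y^{1/2}SF\|_F^2+\Lambda\delta/m.
\end{equation}

The matrix $SF''$ is supported on sampled rows. The cap in \eqref{eq:sketch} therefore gives
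\[
\|Y^{1/2}SF''\|_F\le\sum_a\sqrt{Y_{aa}}\,\|(SF'')_a\|\le\sqrt{3\delta}\,g,
\]
and the same bound holds with $Y^\star$ in place of $Y$. Now decompose
\[
SF=(I-Y^\star)SF'+Y^\star SF+SF''-Y^\star SF''.
\]
Since $\|Y^{1/2}(I-Y^\star)\|_F^2=\theta$, we obtain
\[
\|Y^{1/2}SF\|_F\le\sqrt{(1-3\gamma/4)\theta}+\|Y^\star SF\|_F+2\sqrt{3\delta}\,g.
\]
Take square roots in \eqref{eq:basic} and note that $\sqrt{1-\gamma/4}-\sqrt{1-3\gamma/4}\ge\gamma/4$. With \eqref{eq:good} and \eqref{eq:means}, this proves
\begin{equation}\label{eq:theta}
\theta\lesssim\delta/\sqrt m.
\end{equation}

\emph{Step 3: the law of the rounding.} We have $\|Y-Y^\star\|_F^2\le2K-2\ip{Y}{Y^\star}=2\theta$. The matrix $VV^\top$ is a nearest rank-$K$ projector to $Y$, so $\|VV^\top-Y^\star\|_F^2\le8\theta$.

Let $V^\star=[u_1,\dots,u_K]$. By the Cauchy--Binet formula, $(\det V_{\mathcal A})_{\mathcal A}$ and $(\det V^\star_{\mathcal A})_{\mathcal A}$ are unit vectors with inner product $\det(V^\top V^\star)$. Any unit vectors $v,w$ satisfy
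\[
\tfrac12\sum_j|v_j^2-w_j^2|\le\tfrac12\|v-w\|\,\|v+w\|=\sqrt{1-\ip vw^2}.
\]
In terms of the principal angles $\phi_k$ between the two column spaces,
\[
1-\det(V^\top V^\star)^2\le\sum_k\sin^2\phi_k=\tfrac12\|VV^\top-Y^\star\|_F^2\le4\theta.
\]
So the law of $\mathcal A$ is within total variation distance $2\sqrt\theta$ of the law $\det(V^\star_{\mathcal A})^2$. The latter picks, independently for each $k$, one row $a$ with label $k$, with probability $Y^\star_{aa}=z_a^2/\tilde n_k$. We analyze this ideal law, and write $\bE_k$ for the expectation over its $k$th row.

\emph{Step 4: sizes.} The estimate from row $a$ satisfies $\tilde n_k/\hat n=(VV^\top)_{aa}/Y^\star_{aa}$. The matrix $VV^\top-Y^\star$ has rank at most $2K$, so its nuclear norm is at most $4\sqrt{K\theta}$. Hence
\[
\sum_k\bE_k\Bigl|\frac{\tilde n_k}{\hat n}-1\Bigr|=\sum_a\bigl|(VV^\top-Y^\star)_{aa}\bigr|\le4\sqrt{K\theta}.
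\]
Except with probability $16\sqrt{K\theta}$, all $K$ ratios lie in $[3/4,5/4]$. By \eqref{eq:good}, we then have $n_k/2\le\hat n_k\le2n_k$.

\emph{Step 5: centroids.} Let $k(b)$ be the label of row $b$. For a row $a$ with label $k$, the constraint $Yz=z$ gives
\begin{equation}\label{eq:split}
\hat c-c_k=\frac{(YSE)_a}{z_a}+\sum_b\frac{Y_{ab}z_b}{z_a}\,(c_{k(b)}-c_k).
\end{equation}
The expected squared norm of the first term is at most $\|YSE\|_F^2/\tilde n_k$, and
\[
\|YSE\|_F\le\sqrt\theta\,\|SE\|_F+\|Y^\star SE\|_F.
\]
For the second term, put $f_{kl}=(S\one_k)^\top Y(S\one_l)\ge0$. Then $\sum_{l\ne k}f_{kl}=\tilde n_k(1-u_k^\top Yu_k)\le\tilde n_k\theta$, and
\[
\Psi\coloneqq\sum_{k<l}f_{kl}\|c_k-c_l\|^2=\|(I-Y)^{1/2}S(X-E)\|_F^2.
\]
By the choice of $Y$,
\[
\|(I-Y)^{1/2}SX\|_F^2\le\|(I-Y^\star)SX\|_F^2+\delta\Phi/m\le\|SE\|_F^2+\delta\Phi/m.
\]
Thus $\Psi\lesssim\Phi$, however far apart the centroids are. By the Cauchy--Schwarz inequality, the expected norm of the second term in \eqref{eq:split} is at most
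\[
\frac1{\tilde n_k}\sum_{l\ne k}f_{kl}\|c_k-c_l\|\le\sqrt{\theta\Psi/\tilde n_k}.
\]
Together with \eqref{eq:good}, \eqref{eq:means} and \eqref{eq:theta}, these bounds give $n_k(\bE_k\|\hat c-c_k\|)^2\lesssim\delta\Phi/\sqrt m$. Except with probability $1/(100J)$, each of the $K$ errors is at most $100KJ$ times its mean, which is the claimed bound.

The total failure probability is at most $2/(100J)+2\sqrt\theta+16\sqrt{K\theta}$. By \eqref{eq:theta}, this is at most $1/(20J)$ for $m$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
For every $l$ we have $\|\hat c_l-c_l\|\le\rho_l$ and $\rho_l^2\le4\eta\Phi/n_l$. Let $i\in G_k$. By \eqref{eq:margin}, $c_k$ is the centroid nearest to $X_i$. Hence $k\in\mathcal L_i$, and $\omega_i\ge2/\hat n_k\ge1/n_k$.

Suppose that $l\in\mathcal L_i$ with $l\ne k$. Then $\|X_i-c_l\|\le\|E_i\|+h$, where $h=2\rho_k+2\rho_l$. By \eqref{eq:Phi},
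\[
h^2\le32\eta\Phi\nu_{kl}\le\lambda\nu_{kl}/2.
\]
Now \eqref{eq:margin} gives $\lambda\nu_{kl}\le2h\|E_i\|+h^2$, so $\lambda\nu_{kl}\le4h\|E_i\|$. Squaring and using \eqref{eq:Phi} again,
\[
\nu_{kl}\le\frac{512\,\eta\Phi\|E_i\|^2}{\lambda^2}\le\frac{\delta'\|E_i\|^2}{4\Phi}.
\]
If $|\mathcal L_i|\ge2$, then $\omega_i\le4\max_{l\in\mathcal L_i\setminus\{k\}}\nu_{kl}\le\delta'\|E_i\|^2/\Phi$. Sum over these $i$ and use $\opt\le\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta_j=2^{-j}$ for $1\le j\le J$, and $m=\lceil(4096\Lambda^2\delta_0q)^2\rceil$.

\emph{Correctness.} Condition on \eqref{eq:Phi}. Lemma~\ref{lem:seed} provides a $\delta_0$-state. Since $\delta_{j-1}/\delta_j\le2\delta_0$, we have $q\delta_{j-1}/\sqrt m\le\delta_j/(2048\Lambda^2)$. By Lemmas~\ref{lem:sketch} and~\ref{lem:screen}, round $j$ turns a $\delta_{j-1}$-state into a $\delta_j$-state, except with probability $1/(20J)$.

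In the last round $\delta_J<1/n$, while $\omega_i\ge1/n$ for all $i$. Lemma~\ref{lem:screen} therefore forces $\mathcal L_i=\{k(i)\}$ for every $i\in[n]$. The index of a nearest $\hat c_l$ always belongs to $\mathcal L_i$, so the output is correct. The total failure probability is at most $0.01+0.05$.

\emph{Cost of the small SDPs.} The matrix $Y$ has order $N\le m+KJ$. If $N=K$, then $Y=I$. Otherwise, work on the event of Step~1 in the proof of Lemma~\ref{lem:sketch}. Let $t=(K-1)/(N-1)$ and $\beta=\min(\delta,1)/(2m)$, and consider
\[
(1-\beta)Y^\star+\beta\bigl((1-t)zz^\top/\|z\|^2+tI\bigr).
\]
This matrix satisfies the equality constraints of \eqref{eq:sketch}. We have $1/N\le t\le1-1/N$, $z_a^2\ge1/m$ and $\|z\|^2\le2n$. So its eigenvalues, its entries and its slack in the caps are all at least $\beta/(2nmN)$. The feasible set thus contains a ball of that radius in the affine space of the equality constraints. It lies in the ball of radius $K$ about the origin.

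The range of the objective is at most $\|SX\|_F^2\le(1+\delta n)\|X\|_F^2$, and $\delta\ge1/(2n)$ in every round. The ellipsoid method therefore reaches the tolerance $\delta\Phi/m$ in $\poly(m,K,d,\log n,L)$ time. We stop it when this budget is exhausted.

\emph{Total cost.} Seeding and the final assignment cost $O(nKd)$. Each cell sum is computed once. In each round, screening and preparing to sample cost $O(|T|Kd)$, and $|T|\le2^{-j}n$ after round $j$. These costs sum to $O(nKd)$.

All other work takes $a(\log n)^s$ time, where $a=\poly(K,d,R,1/\gamma,L)$ and $s=O(1)$. Since $\log n\le2s\,n^{1/(2s)}$,
\[
a(\log n)^s\le a(2s)^s\sqrt n\le n+a^2(2s)^{2s}.
\]
This proves the first bound. For the second, use the certificate of Lemma~\ref{lem:compress}. The same inequality then applies with $a=(Kd/\gamma)^{O(d)}\poly(L)$ and $s=O(d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gmm}]
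Let $\tau=1/(\sqrt{Kd}\log n)$. Under the Gaussian model, the empirical centroids are independent of $E$. So the law of $X+\tau E$ differs from the model with noise level $(1+\tau)\sigma$ only in the variance of the $Kd$ centroid coordinates. Each coordinate contributes a Kullback--Leibler divergence of
\[
\tfrac12\bigl((1+\tau)^2-1-2\log(1+\tau)\bigr)\le\tau^2.
\]
By Pinsker's inequality, the two laws are within total variation distance $1/\log n$.

For large $n$, the noisier model satisfies \eqref{eq:thr} with $\alpha/2$ in place of $\alpha$, provided $c_\alpha$ is small enough. By Section~\ref{sec:gmm}, with probability $1-o(1)$ the planted partition has a certificate of rank at most $K^2$ for $X+\tau E$. Lemma~\ref{lem:dilate} gives one for $X$ with gap $\tau/2$. Apply Theorem~\ref{thm:main}, absorbing the powers of $\log n$ as above.
\end{proof}

\section{Proofs for Arbitrary Data}

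\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\mathcal S=\{W\succeq0:W\one=\one,\ \tr W=K\}$, $\zeta=\epsilon^2/(6K)$ and $t_*=\lceil2K^2/\epsilon^2\rceil$. We construct $W_1,\dots,W_{t_*}\in\mathcal S$ in factored form. Write $\Sigma_t=W_1+\dots+W_t$ and $N_t=(\Sigma_t/t)_-$, with $\Sigma_0=N_0=0$.

\emph{Step 1: a low-rank approximation of the violation.} Fix $t\ge1$, and put $Z=\Sigma_t/t$, $N=N_t$ and $p_j=Z_{jj}/K$. Then $\|Ne_j\|^2\le\|Ze_j\|^2\le K^2p_j$. Let $\Omega_s$ be the average of $s$ independent matrices $e_je_j^\top/p_j$ with $j\sim p$. For any fixed $M$,
\[
\bE\|N\Omega_sM-NM\|_F^2\le\sum_j\frac{\|Ne_j\|^2\|M_j\|^2}{sp_j}\le\frac{K^2\|M\|_F^2}s.
\]
Let $P$ project onto the span of the $s$ sampled columns of $N$. Then
\[
\|N(I-P)\|^2=\|(I-P)(N^2-N\Omega_sN)(I-P)\|,
\]
so $\bE\|N(I-P)\|^4\le K^4/s$. With a fresh sample of size $s^2$, we also have $\bE\|N\Omega_{s^2}P-NP\|_F^2\le K^2/s$.

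Let $\hat N_t$ be the symmetric part of $N\Omega_{s^2}P$, which has rank at most $2s$. For a suitable $s=\poly(K,1/\epsilon)$, Markov's inequality gives $\|\hat N_t-N_t\|\le\zeta$, except with probability $1/(10t_*)$. Only $s+s^2$ columns of $N$ are evaluated, each from the factor of $Z$. Put $\hat N_0=0$, and assume from now on that all these bounds hold.

\emph{Step 2: the update.} Let $W_{t+1}$ maximize $\ip{XX^\top}{W}$, to within $\epsilon\|X\|_F^2$, over all $W\in\mathcal S$ with $\ip{\hat N_t}{W}\ge-2K\zeta$. Every feasible point $W$ of \eqref{eq:sdp} has $\ip{N_t}{W}\ge0$, and hence $\ip{\hat N_t}{W}\ge-K\zeta$. Therefore
\begin{equation}\label{eq:step}
\ip{XX^\top}{W_{t+1}}\ge\sdp-\epsilon\|X\|_F^2,\qquad\ip{N_t}{W_{t+1}}\ge-3K\zeta.
\end{equation}

This subproblem is small. As in \cite{XHCZ}, write $W=\one\one^\top/n+W'$ with $W'\succeq0$, $W'\one=0$ and $\tr W'=K-1$. Let $\mathcal V$ be the projection onto $\one^\perp$ of the span of the columns of $X$ and $\hat N_t$. If $\mathcal V\ne\one^\perp$, compress $W'$ to $\mathcal V$ and put the lost trace on one fixed direction orthogonal to $\mathcal V$ and $\one$. Neither linear function changes. We are left with an SDP of order at most $d+2s+1$. Its inequality can be satisfied with slack $K\zeta$, and $\|\hat N_t\|\le K+\zeta$. Mixing with a multiple of the identity shows that its feasible set contains a ball of radius $1/\poly(K,d,1/\epsilon)$. The ellipsoid method applies, and the update costs $n\cdot\poly(K,d,1/\epsilon)$.

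\emph{Step 3: averaging.} Real numbers satisfy $(a+b)_-\le|a_--b|$. By \eqref{eq:step} and $\|W_{t+1}\|_F\le K$,
\[
\|(\Sigma_{t+1})_-\|_F^2\le\|tN_t-W_{t+1}\|_F^2\le\|(\Sigma_t)_-\|_F^2+6tK\zeta+K^2.
\]
Summing gives $\|N_{t_*}\|_F^2\le3K\zeta+K^2/t_*\le\epsilon^2$. Let $U$ be the concatenation of the factors of the $W_t$, divided by $\sqrt{t_*}$. Then $UU^\top=\Sigma_{t_*}/t_*\in\mathcal S$, and \eqref{eq:step} gives the objective bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ov}]
Suppose that such an algorithm runs in $O(n^{2-c}(d/\epsilon)^{C})$ time, where we may take $c<1\le C$. Consider two lists of $N$ vectors in $\{0,1\}^D$ with $D=O(\log N)$. Put $d=4(D+2)$ and $\epsilon=N^{-\kappa}$, where $\kappa=c/(2C)$.

\emph{Step 1: the data.} Map each $a$ in the first list to $\frac12(a,1,1)\otimes(1,1,1,1)$, and each $b$ in the second to $\frac12(b,-1,-1)\otimes(1,1,1,1)$. Take eight copies of each image. Images from different lists have inner product $\ip ab-2$. Images from the same list have positive inner product.

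Let $\mathcal P$ be the set of unit vectors with exactly four nonzero entries, each equal to $\pm\frac12$. Add further points as follows.
\begin{enumerate}
\item The off-diagonal entries of $X^\top X$ are even integers. Cancel each entry $(s,t)$ using groups of eight vectors of $\mathcal P$. A group consists of all vectors on a fixed support containing $s,t$ with a prescribed sign of $x_sx_t$. It changes this entry by $\pm2$, sums to zero, and affects no other pair of coordinates.
\item The column sums of $X$ are multiples of four. Cancel them with copies of $\pm e_s$.
\item The diagonal entries of $X^\top X$ are now even. Equalize them with pairs $\{e_s,-e_s\}$.
\item Add $N$ copies of every vector in $\mathcal P$.
\item All points so far have norm at least one, and $\|X\|_F^2$ is an integer. Add copies of the origin until $n=\|X\|_F^2$.
\end{enumerate}
The result has $n=O(Nd^4)$, $X^\top\one=0$ and $X^\top X=(n/d)I$. Every inner product that involves an added point is at least $-1$. If there is no orthogonal pair, then $(\one\one^\top+XX^\top)/n$ is feasible for \eqref{eq:sdp} with $K=2$, and its value is $n/d$.

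Run the algorithm, and condition on its success. If the value of its output is below $n/d-\epsilon n$, report that an orthogonal pair exists. Otherwise continue.

\emph{Step 2: the output is nearly linear in the data.} Let $V=\sqrt n\,(I-\one\one^\top/n)U$. Feasibility gives $\|V\|_F^2=n$ and $\ip{V_i}{V_j}\ge-1$ for all $i,j$. Take the least-squares fit $V_i=AX_i+r_i$, where $A=(d/n)V^\top X$. The value of the output is $n\|A\|_F^2/d^2$, and $\sum_i\|r_i\|^2=n-(n/d)\|A\|_F^2$. Hence
\[
1-\epsilon d\le\|A\|_F^2/d\le1,\qquad\sum_i\|r_i\|^2\le\epsilon dn.
\]
Write $\iota$ for any quantity bounded by $\sqrt\epsilon\,\poly(d)$; such quantities tend to zero. Each $u\in\mathcal P$ has a copy whose residual has norm at most $\iota$. The constraint between these copies of $u$ and $-u$ gives $\|Au\|^2\le1+\iota$. The mean of $\|Au\|^2$ over $\mathcal P$ is $\|A\|_F^2/d$, and $|\mathcal P|=O(d^4)$. So $|u^\top(A^\top A-I)u|\le\iota$ for all $u\in\mathcal P$.

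Averaging over the signs of $u$, with or without a factor $\operatorname{sign}(u_su_t)$, bounds every off-diagonal entry of $A^\top A-I$ and every sum of four diagonal entries. Since $d\ge5$, it follows that $\|A^\top A-I\|\le\iota$.

\emph{Step 3: locating the pair.} Call $i$ exceptional if $\|r_i\|>1/(4\sqrt d)$. There are at most $16\epsilon d^2n$ exceptional points. Suppose that $i$ and $j$ are images of an orthogonal pair and that neither is exceptional. Since $\|X_i\|,\|X_j\|\le\sqrt d/2$, for large $N$ we get
\[
\ip{V_i}{V_j}\le-2+\frac14+\frac1{16d}+\iota<-1,
\]
a contradiction. It therefore suffices to compare each exceptional image with the whole opposite list.

Computing the residuals costs $O(d)$ times the size of $U$. The total time is $(N^{2-c/2}+N^{2-\kappa})\poly(\log N)$, which contradicts the hypothesis.
\end{proof}

\section{Pseudocode}\label{app:code}

The parameters are $\Lambda=800Kd(\log K+2)$, $J=\lceil\log_2(2n)\rceil$, $\delta_0=12\Lambda(K+1)$ and $\delta_j=2^{-j}$ for $j\ge1$. The sample size $m$ is set in the proof of Theorem~\ref{thm:main}. It is the only parameter that depends on $R$ and $\gamma$.
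\begin{enumerate}
\item Run $K$-means++ and record its cost $\Phi$. Set $T=[n]$, with $p$ as in Lemma~\ref{lem:seed}.
\item For $j=1,\dots,J$:
\begin{enumerate}
\item Draw $S$, and solve \eqref{eq:sketch} with $\delta=\delta_{j-1}$ to within $\delta\Phi/m$. Abort if the solver fails within its budget.
\item Compute the $K$ estimates $(\hat c_k,\hat n_k)$ by \eqref{eq:round}.
\item For $i\in T$, compute $\mathcal L_i$ and $\omega_i$ as in Lemma~\ref{lem:screen}, with $\delta'=\delta_j$.
\item For each $k$, move the set $\{i\in T:\mathcal L_i=\{k\}\}$, if nonempty, into a new cell. Store its size and sum.
\item Set $p\propto\omega$ on the remaining set $T$. Abort if $|T|>\delta_jn$.
\end{enumerate}
\item Assign every point to its nearest $\hat c_k$, and return this partition.
\end{enumerate}

\end{document}
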